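# Bandit Multiple Hypothesis Testing with a Common Unknown Bounded Noise Law: The Minimax Run Time up to One Logarithm

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

An agent compares the arms $\mathcal M=\{1,\dots,m\}$ with a base arm $0$. In each round $t$ it may pull every arm once, and arm $i$ returns
$$X_i^t=\mu_i+Z_i^t .$$
All means are unknown, including $\mu_0$. Write $\theta_i=\mu_i-\mu_0$. As in [1], the agent must accept or reject every hypothesis $H_0^i:|\theta_i|<\epsilon$. Let $E_1$ be the probability of rejecting some true hypothesis and $E_2$ the probability of accepting some false one. These family-wise error rates (FWER) must satisfy
$$E_1\le\alpha,\qquad E_2\le\beta. \tag{1}$$
Put $\delta=\min(\alpha,\beta)$. The run time $S$ is the number of rounds, and $\tau\le(m+1)S$ is the number of pulls. An instance has *gap $d$* if $\big||\theta_i|-\epsilon\big|\ge d$ for all $i\in\mathcal M$.

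For noise of range $R$, the Hoeffding algorithm of [1] takes about $R^2/d^2$ rounds, and its Bernstein variant adapts to the variance. The shape of the noise can reveal a shift far sooner than its variance suggests. We ask how much of this information an agent can use when it does not know the shape.

**Assumption 1.** *The $Z_i^t$ are independent and have one common law $F$, supported on an interval of known length $R$. The law $F$ is unknown and otherwise arbitrary.*

The mean of $F$ plays no role, since it can be absorbed into the $\mu_i$.

Write $P_u$ for the law $P$ shifted by $u$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2/2\le \mathrm{TV}\le H$. The triangle inequality gives
$$H(P,P_{ku})\le kH(P,P_u),\qquad k\in\mathbb N. \tag{2}$$
Let $F^K=F*\mathrm{Unif}[0,R/K]$ be the noise seen at resolution $R/K$. For an integer $K\ge 2R/d$ and a real $N\ge1$, let $\mathcal F(K,N)$ consist of the laws in Assumption 1 with
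$$H^2(F^K,F^K_u)\ge 1/N\qquad\text{for all }|u|\ge d. \tag{3}$$
Thus an agent who knows $F$ can detect any given shift of size at least $d$ from $O(N)$ observations at that resolution. Condition (3) grades the laws without excluding any: by (2), every law satisfies it for $N$ of order $1+R^2/d^2$. Define
$$\kappa=\max\Big(1,\frac Km\Big),\qquad \Psi=\min\Big\{1+\frac{R^2}{d^2},\ \ N\kappa^{7/12},\ \ (N^2\kappa)^{4/7}\Big\}.$$

Throughout, $c$ and $C$ denote positive universal constants. Our main result is that, over the instances with gap $d$ and $F\in\mathcal F(K,N)$,
$$c\,\Psi\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[S]\ \le\ C\,\Psi\log\frac{2m\Psi}{\delta}. \tag{4}$$
The upper bound is attained by one algorithm that does not know $K$, $N$ or $d$. The lower bound requires $\alpha,\beta\le 1/10$, $d\le\epsilon$, and $N$ above a universal constant. The same bounds, multiplied by $m$, hold for $\mathbb E[\tau]$ under adaptive sampling.

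| Method | Rounds, ignoring logarithms |
|---|---|
| Empirical means [1] | $1+R^2/d^2$ |
| General closeness tests [7], arm by arm | $\min\{NK^{3/4},(N^2K)^{2/3}\}$ |
| This paper, upper and lower bound | $\Psi$ |

*Table 1: Run times over $\mathcal F(K,N)$.*

For example, let $N$ be a large constant, $K\asymp R/d$ and $m\le K$. The three rows are then $K^2$, $K^{2/3}$ and $(K/m)^{4/7}$. So testing more hypotheses can shorten the experiment polynomially. Section 4 shows that once $m$ is large enough, knowing $F$ saves at most a universal constant factor, provided the shifts are not already detectable from a few observations.

Earlier work on sequential and bandit multiple testing uses known likelihoods or a known tail bound [2, 3]. Asymptotic adaptation to an unknown noise shape goes back to Stein and Stone [4]. For symmetric noise, Gupta, Lee and Price [5] give finite-sample bounds in terms of a smoothed Fisher information, and they ask for a similar theory of two-sample comparison. Compton and Valiant, and Wang and Gao [6], reach or nearly reach the known-noise rate under symmetry and shape constraints. Compton and Valiant also show that this is impossible in general.

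For arbitrary laws, the closest result we know is the Hellinger closeness test of Diakonikolas and Kane [7] in Table 1. Already for $m=1$, (4) improves both of its exponents for shift alternatives and shows that the new exponents are sharp. The likelihood-free testing bounds of Gerber and Polyanskiy [8] for near-uniform laws suggest the rate $N\kappa^{1/2}$, which (4) rules out in general.

We borrow two ideas from distribution testing: reweighting by an independent sample [7], and hiding light atoms behind heavier ones [9]. Pooling samples with unknown shifts is a form of multi-reference alignment, studied in a Gaussian model in [10].

The result has two limitations. The common law in Assumption 1 is not required in [1], and it excludes Bernoulli arms with different means. Our algorithm also searches a set of size exponential in $m$, so (4) concerns observations and not computation.

## 2 The Bandit Algorithm

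Rescale so that $R=1$. The algorithm learns test functions from the data of all arms together. It cannot align the arms beforehand, because their shifts are what it is trying to find. It therefore tries every alignment and compares the results on fresh data. The logarithm of the number of alignments grows linearly in $m$, but so does the amount of fresh data.

For $\psi:\mathbb R\to[-1,1]$ and independent pairs $(x_s,y_s)$, $s\le k$, define the *gain*
$$\hat\Gamma_a=\frac1k\sum_{s=1}^k\Big[\psi(y_s)-\psi(x_s)-a\big(\psi(x_s)^2+\psi(y_s)^2\big)\Big],\qquad \Gamma_a=\mathbb E\hat\Gamma_a .$$
If every $x_s$ has law $P$ and every $y_s$ has law $P'$, we write $\Gamma_a(\psi;P,P')$.

**Proposition 1.** *For $1\le a\le3$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$\Gamma_{a+1}-31t/k\ \le\ \hat\Gamma_a\ \le\ \Gamma_{a-1}+31t/k .$$

*Proof.* Let $\sigma_s=\psi(x_s)^2+\psi(y_s)^2\le2$, and let $\bar\sigma$ be the average of the $\mathbb E\sigma_s$. Each summand has absolute value at most $8$ and square at most $40\sigma_s$. Bernstein's inequality gives
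$$|\hat\Gamma_a-\Gamma_a|\le\sqrt{80\bar\sigma t/k}+11t/k\le\bar\sigma+31t/k .$$
Finally, $\Gamma_a\mp\bar\sigma=\Gamma_{a\pm1}$. □

**Epochs.** Epoch $n=2,4,8,\dots$ uses one initial round and four batches of $n$ rounds, all fresh. Every arm is pulled in every round, even if it is already decided. Set
$$Q=\lceil 100mn^2/\delta\rceil,\quad L=\log Q,\quad \Delta=\frac{800L}{n},\quad \gamma=5\Delta,\quad M=\frac m\gamma,\quad \mathbb G=Q^{-5}\mathbb Z .$$
Add an independent $\mathrm{Unif}[0,Q^{-3}]$ variable to each observation and call the result $Y_i^t$. The initial round gives the candidate sets
$$\Theta_i=\{\theta\in\mathbb G:\ |\theta-(Y_i^1-Y_0^1)|\le2\}.$$
An *alignment* is a vector $\vartheta\in\prod_{i\in\mathcal M}\Theta_i$. A batch *pooled under* $\vartheta$ consists of its $mn$ numbers $Y_i^t-\vartheta_i$, $i\in\mathcal M$.

**The library.** An entry of the library is specified by:

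- an alignment $\vartheta$;
- a shift $u\in\mathbb G\cap(0,4]$ and an origin $o\in\mathbb G\cap[0,8]$;
- an integer $1\le K\le Q$;
- powers of two $w,\ell,\lambda$ with $1\le w<\ell\le Q$ and $1/Q\le\lambda\le1$.

There are at most $Q^{6m+16}\le Q^{22m}$ entries. Each defines a function as follows.

Assign $x\in\mathbb R$ to the *cell* $(j,k)$, where $j=\lfloor(x-o)/u\rfloor$ and $k=\lfloor K(x-o-ju)\rfloor$. Adding $u$ to $x$ increases $j$ by one and leaves $k$ unchanged. A *segment* of length $2^a$ is a set $\{(j,k):j_0\le j<j_0+2^a\}$, with $k$ fixed and $j_0$ a multiple of $2^a$. Segments of length $\ell$ are *blocks*.

A segment $I$ of length $2w$ has a left half $I^-$, a right half $I^+$, and a tent function
$$\Lambda_I=\min(j-j_0,\ j_0+2w-j)/w\ \text{ on }I,\qquad \Lambda_I=0\ \text{ elsewhere}.$$
Let $\tilde p$ and $\hat p$ be the cell frequencies of batches 1 and 2, pooled under $\vartheta$. Give each block $B$ the weight $b_B=2(\tilde p(B)+1/M)$. Cells and segments inside $B$ inherit this weight. The function of the entry is
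$$\psi=\lambda\sum_{|I|=2w}\frac{\hat p(I^-)-\hat p(I^+)}{b_I}\,\Lambda_I, \tag{5}$$
clipped to $[-1,1]$.

---

**Algorithm 1** Pooled Multiple Hypothesis Testing

**Input:** $\mathcal M,\epsilon,\alpha,\beta,R$

**for** $n=2,4,8,\dots$, until all hypotheses are decided:

1. **Learn.** Collect the data of epoch $n$. Form the sets $\Theta_i$ and the library.
2. **Select.** Score each entry by $\hat\Gamma_3$ on the pairs $(x,x+u)$, where $x$ runs over batch 3 pooled under that entry's alignment. For each $u$, let $\psi_u$ be the function of a highest-scoring entry with shift $u$.
3. **Test.** Using batch 4, delete $\theta$ from $\Theta_i$ in either of two cases:
   - the average of $Y_i^t-Y_0^t$ differs from $\theta$ by more than $\sqrt\Delta$;
   - for some $u$ and some $v\in\mathbb G\cap[-8,8]$, the function $\psi_u$ has $\hat\Gamma_1>\Delta$ on the pairs $(Y_0^t+v,\ Y_i^t-\theta+v)$, or on these pairs reversed.
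4. **Decide.** For each undecided $i$, reject $H_0^i$ if every remaining $\theta\in\Theta_i$ has $|\theta|>\epsilon+Q^{-5}$. Otherwise, accept it if every remaining $\theta$ has $|\theta|<\epsilon-Q^{-5}$.

---

## 3 Analysis

We first verify the error guarantees, then bound the run time, and then prove the lower bound.

Fix an epoch. Let $P$ be the law of $Y_0^t$, and let $\theta_i'$ be a point of $\mathbb G$ nearest to $\theta_i$. The added uniform variable ensures that
$$\mathrm{TV}(P,P_s)\le Q^{-2}\qquad\text{for }|s|\le Q^{-5}. \tag{6}$$
An epoch contains at most $Q$ observations. We may therefore analyze it as if arm $i$ had law $P_{\theta_i'}$, at a cost of $1/Q$ in probability. We do so in Sections 3.1 and 3.2. Since $P$ has range at most $2$, initially $\theta_i'\in\Theta_i$.

### 3.1 FWER of the Algorithm

**Theorem 2.** *Under Assumption 1, Algorithm 1 makes a wrong decision with probability at most $\delta$. In particular, it satisfies (1).*

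*Proof.* Condition on everything before batch 4. Step 3 computes at most $Q^{19}$ gains. Apply Proposition 1 with $t=24L$ to each, and Hoeffding's inequality to the $m$ averages. With probability at least $1-1/Q$, all these gains and averages satisfy
$$\Gamma_2-\Delta\le\hat\Gamma_1\le\Gamma_0+\Delta,\qquad \Big|\frac1n\sum_t(Y_i^t-Y_0^t)-\theta_i'\Big|\le\sqrt\Delta. \tag{7}$$
For $\theta=\theta_i'$, the two coordinates of each pair have the same law, so $\Gamma_0=0$. Hence $\theta_i'$ is not deleted. As $|\theta_i-\theta_i'|\le Q^{-5}$, every decision in the epoch is correct.

Including the cost of (6), epoch $n$ errs with probability at most $2/Q\le\delta/(50n^2)$. These bounds sum to less than $\delta$. □

### 3.2 Run Time of the Algorithm

In the next two lemmas, $F\in\mathcal F(K,N)$, $u\in\mathbb G\cap[d/2,4]$, and
$$n\ge C_0L\min\{N\kappa^{7/12},(N^2\kappa)^{4/7}\} \tag{8}$$
for a large universal constant $C_0$. Then $\gamma\le1$, $N\le n$ and $K\le mn^2\le Q$. Also $u\ge1/K$.

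**Lemma 3.** *There is an origin $o\in\mathbb G\cap[0,8]$ for which the cell probabilities $p$ of $P$ are supported on at most $9K$ cells and satisfy*
$$A:=\sum_{|I|=2}\Big(\sqrt{p(I^-)}-\sqrt{p(I^+)}\Big)^2\ge\frac1{25N}.$$

*Proof.* Of any two cells adjacent on the real line, at least one has length $1/K$. So an interval of length $2$ meets at most $9K$ cells.

By (2) and (3), $H(F^K,F^K_u)\ge1/(2\sqrt N)$. The law $P^K$ is within $KQ^{-3}\le Q^{-2}$ of a translate of $F^K$ in total variation. Hence
$$H(P^K,P^K_u)\ge\frac1{2\sqrt N}-\frac3Q .$$

Now let $o$ be uniform on $[0,2u)$, and fix $0\le k<\lfloor uK\rfloor$. As $o$ and the even integer $j$ vary, the left endpoint of cell $(j,k)$ sweeps $\mathbb R$ once. The terms of $A$ with this $k$ therefore have total expectation $H^2(P^K,P^K_u)/(2uK)$. Since $\lfloor uK\rfloor\ge uK/2$, some real $o$ has $A\ge H^2(P^K,P_u^K)/4$.

By (6), rounding $o$ to $\mathbb G$ changes the vector $\sqrt p$ by at most $\sqrt2/Q$ in Euclidean norm. It thus changes $\sqrt A$ by at most $2/Q$. The claim follows from $Q\ge100\sqrt N$. □

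The next lemma is the core of the upper bound. The function (5) at the finest scale can fail because $p$ is too uneven inside the blocks. We show that such unevenness would make a coarser scale succeed.

**Lemma 4.** *With probability at least $1-Q^{-7}$, some entry with alignment $(\theta_i')_{i\in\mathcal M}$ and shift $u$ has $\Gamma_4(\psi;P,P_u)\ge\gamma$.*

*Proof.* Take $o$ from Lemma 3. Choose a power of two $\ell\ge2$ with
$$\min(\kappa^{1/3},\gamma^{-1/2})\le\ell\le2\min(\kappa^{1/3},\gamma^{-1/2}). \tag{9}$$

*Step 1: concentration.* Under this alignment, each pooled batch is an i.i.d. sample from $P$ of size $mn=4000LM$. Write $p\phi$ for the mean of $\phi$ under $p$. For a fixed $\phi$ with $|\phi|\le1$, Bernstein's inequality gives
$$|\hat p\phi-p\phi|\le\tfrac1{10}\Big(\sqrt{p\phi^2/M}+1/M\Big)\le\tfrac15\big(p\phi^2+1/M\big) \tag{10}$$
except with probability $2Q^{-20}$. The same holds for $\tilde p$. We use (10) at most $Q^3$ times, conditioning on batch 1 whenever it is applied to $\hat p$. Sets of probability zero need no bound.

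Applied to the indicators of blocks, (10) yields
$$p(B)+1/M\le b_B\le3\big(p(B)+1/M\big),\qquad \hat p(B)\le b_B. \tag{11}$$
So the function (5) is bounded by $\lambda$ and is not clipped.

*Step 2: the gain at scale $w$.* Put $h_I=p(I^-)-p(I^+)$, with empirical version $\hat h_I$, and let
$$D_w=\sum_{|I|=2w}\frac{h_I^2}{b_I},\qquad V_w=\sum_{|I|=2w}\frac{p(I)^2}{b_I^2},\qquad U_w=D_w+\frac{V_w+1}M .$$
Suppose $D_w\ge1/M$. The function $\phi=\sum_I(h_I/b_I)(1_{I^-}-1_{I^+})$ has $|\phi|\le 1$, $p\phi=D_w$ and $p\phi^2\le D_w$. By (10),
$$\sum_I\hat h_Ih_I/b_I\ge D_w/2. \tag{12}$$

Next, $(\hat h_I-h_I)^2\le(p(I)+\hat p(I))/M$. If $p(I)\ge1/M$, this follows directly from (10). Otherwise (10) bounds $|\hat h_I-h_I|$ by $1/M$, and this difference is also at most $p(I)+\hat p(I)$.

Applying (10) to $\phi=\sum_I1_I\,p(I)/(Mb_I^2)\in[0,1]$ gives $\sum_I\hat p(I)p(I)/b_I^2\le1.2V_w+0.2$. Together these bounds give
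$$\sum_I\hat h_I^2\,p(I)/b_I^2\le5U_w. \tag{13}$$

Both $\Lambda_I$ and $\Lambda_I(\cdot+u)$ vanish outside $I$ and are bounded by $1$. Moreover, $\Lambda_I(\cdot+u)-\Lambda_I=(1_{I^-}-1_{I^+})/w$. By (12) and (13),
$$\Gamma_4(\psi;P,P_u)\ge\frac{\lambda D_w}{2w}-40\lambda^2U_w .$$
Take for $\lambda$ the largest power of two not exceeding $D_w/(160wU_w)$. The gain is then at least $D_w^2/(1280w^2U_w)$. If it reaches $\gamma$, then $\lambda\ge\gamma/2\ge1/Q$, so this entry is in the library.

Suppose, for a contradiction, that no entry reaches $\gamma$. Then each $w$ has either $D_w<1/M$ or $D_w^2\le1280\gamma w^2U_w$. Since $1/M\le\gamma$, in both cases
$$D_w\le C\Big(\gamma w^2+w\sqrt{\gamma V_w/M}\Big). \tag{14}$$

*Step 3: combining the scales.* For a cell $x$ in block $B$, put $\bar p(x)=p(B)/\ell$. Define
$$W=\sum_x\frac{(p(x)-\bar p(x))^2}{b_x},\qquad V=\sum_x\frac{p(x)^2}{b_x^2}.$$
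Then
$$W\overset{(a)}=\sum_w\frac{D_w}{2w}\overset{(b)}\le C\Big(\gamma\ell+\sqrt{\ell\gamma V/M}\Big). \tag{15}$$
Here **(a)** is Parseval's identity for the Haar basis of each block. Step **(b)** uses (14), the Cauchy–Schwarz bound $V_w\le2wV$, and a geometric sum over $w=1,2,4,\dots,\ell/2$.

In the other direction,
$$V\le2\sum_{x:\,p(x)>0}\frac{\bar p(x)^2}{b_x^2}+2MW\overset{(c)}\le2\min\Big(\frac{9K}{\ell^2},\frac M\ell\Big)+2MW\overset{(d)}\le18m\ell+2MW .$$
Here **(c)** uses $\bar p(x)/b_x\le1/\ell$, together with either the support bound or $b_x\ge1/M$. Step **(d)** uses the lower bound in (9).

Since $m=\gamma M$, we obtain $\gamma V/M\le18\gamma^2\ell+2\gamma W$. Inserting this in (15) gives $W\le C(\gamma\ell+\sqrt{\gamma\ell W})$. Solving for $W$ and returning to (14), we find
$$W\le C\gamma\ell,\qquad D_1\le C\gamma\sqrt\ell. \tag{16}$$

*Step 4: bounding $A$.* The term of $A$ indexed by $I$ is at most $\min\{|h_I|,h_I^2/p(I)\}$. The segments with $p(I)\ge b_I/(12\ell)$ therefore contribute at most
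$$12\ell D_1\le C\gamma\ell^{3/2}\le C\gamma\sqrt\kappa .$$

Let $\mathcal I$ be the set of the other segments of length $2$ with $p(I)>0$. By Cauchy–Schwarz, they contribute at most $(D_1\sum_{I\in\mathcal I}b_I)^{1/2}$. We split $\mathcal I$ according to the block $B$ containing $I$.

- If $p(B)\le1/M$, then $b_I\le6/M$ by (11). These weights sum to at most $54K/M\le54\gamma\kappa$.
- If $p(B)>1/M$, then $b_I\le6\ell\bar p(x)$ for $x\in I$, so $p(x)<\bar p(x)/2$. Hence $b_I\le144\ell^2(p(x)-\bar p(x))^2/b_x$. These weights sum to at most $144\ell^2W\le C\gamma\ell^3\le C\gamma\kappa$.

Using (16) and the upper bound in (9), we conclude that
$$\frac1{25N}\le A\le C\gamma\,\ell^{1/4}\kappa^{1/2}\le C\min\{\gamma\kappa^{7/12},\ \gamma^{7/8}\kappa^{1/2}\}.$$
Thus $1/\gamma\le C\min\{N\kappa^{7/12},(N^2\kappa)^{4/7}\}$. This contradicts (8) when $C_0$ is large. □

**Theorem 5.** *Suppose Assumption 1 holds, the instance has gap $d$, and $F\in\mathcal F(K,N)$. For every $T\ge T^*:=C\Psi\log(2m\Psi/\delta)$, Algorithm 1 satisfies*
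$$\mathbb P[S>T]\le\frac{16\,\delta}{mT^2}.$$

*Proof.* Consider an epoch with $n\ge C_0L\Psi$. We show that, with probability at least $1-4/Q$, step 3 deletes every $\theta\in\Theta_i$ with $|\theta-\theta_i'|\ge d/2$, for every $i$.

If $\Psi=1+d^{-2}$, this follows from (7), because $2\sqrt\Delta<d/2$.

Otherwise (8) holds. With probability at least $1-1/Q$, the conclusion of Lemma 4 holds for all $u\in\mathbb G\cap[d/2,4]$. Conditionally on the library, apply Proposition 1 to every score in step 2, with $k=mn$ and $t=24mL$. There are at most $Q^{22m}$ entries. So with probability at least $1-1/Q$, every score satisfies
$$\Gamma_4-\Delta\le\hat\Gamma_3\le\Gamma_2+\Delta .$$

The entry of Lemma 4 scores at least $4\Delta$. Hence the selected function $\psi_u$ and its alignment $\vartheta$ satisfy
$$\frac1m\sum_{j=1}^m\Gamma_2(\psi_u;P_{v_j},P_{v_j+u})\ge3\Delta,\qquad v_j=\theta_j'-\vartheta_j\in\mathbb G\cap[-4,4].$$
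The selected alignment need not be correct. It is enough that some term $j$ of this average is at least $3\Delta$.

If $\theta_i'-\theta=u$, the pairs in step 3 with $v=v_j$ have laws $(P_{v_j},P_{v_j+u})$. If $\theta_i'-\theta=-u$, the reversed pairs with $v=v_j+u$ have these laws. In both cases (7) gives $\hat\Gamma_1\ge2\Delta$, so $\theta$ is deleted. The failure events come from (6), (7), Lemma 4 and the scores, and they total at most $4/Q$.

In both cases $d\ge1/Q$. Every remaining candidate is within $d/2+Q^{-5}$ of $\theta_i$, so step 4 decides all arms.

Epoch $n$ ends by round $10n$. Choose the largest epoch with $10n\le T$. Then $n>T/20$, and $T\ge T^*$ implies $n\ge C_0L\Psi$. Therefore $\mathbb P[S>T]\le4/Q\le16\delta/(mT^2)$. □

**Corollary 6.** *Under the assumptions of Theorem 5,*
$$\mathbb E[S]\le C\Psi\log(2m\Psi/\delta),\qquad \mathbb E[\tau]\le Cm\Psi\log(2m\Psi/\delta).$$

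*Proof.* Integrate the tail bound and use $\tau\le(m+1)S$. □

### 3.3 Lower Bound on the Run Time

In this section $\alpha,\beta\le1/10$ and $d\le\epsilon$. An algorithm may choose its pulls adaptively and may know $R,K,N,d$. It needs to satisfy (1) only on the instances with gap $d$ and $F\in\mathcal F(K,N)$. Suprema are taken over these instances.

**Lemma 7.** *Let $n\ge100$ and $u\ge2d$. Let $\rho$ be a random finite measure of total mass $|\rho|\ge1$, with $\rho/|\rho|\in\mathcal F(K,N)$ with probability at least $0.9$. Given $\rho$, draw independent Poisson samples with intensities $mn\rho$ and $n\rho$. Suppose that shifting the second sample by $u$ changes the unconditional joint law of the two samples by at most $1/3$ in total variation. Then every algorithm has $\sup\mathbb E[\tau]\ge mn/40$.*

*Proof.* Suppose not. Take $F=\rho/|\rho|$, $\mu_0=0$ and $\theta_j=\epsilon-d$ for all $j\in\mathcal M$. Let $\tau_i$ count the pulls of arm $i$. Some $i\in\mathcal M$ has $\mathbb E[\tau_i1\{F\in\mathcal F(K,N)\}]\le n/40$.

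By Markov's inequality, the algorithm stops with $\tau\le mn/2$, $\tau_i\le n/2$ and $H_0^i$ accepted with probability at least $0.9-0.05-0.05-0.1=0.7$. If $\theta_i$ is increased by $u$, it accepts $H_0^i$ with probability at most $0.1+\beta\le0.2$.

Now order the two Poisson samples at random and simulate the algorithm. Use the second sample for arm $i$ and the first for all other arms, adding $\epsilon-d$ except for arm $0$. By Chebyshev's inequality, the samples have at least $mn/2$ and $n/2$ points except with probability $0.08$. So the simulation ends with $H_0^i$ accepted with probability at least $0.62$ without the shift, and at most $0.2$ with it. This contradicts the total variation bound. □

**Theorem 8.** *There is a universal constant $N_0$ such that the following holds. If $\alpha,\beta\le1/10$, $d\le\epsilon$, $K\ge2R/d$ and $N\ge N_0$, then every algorithm satisfying (1) has*
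$$\sup\mathbb E[\tau]\ge c\,m\Psi,\qquad \sup\mathbb E[S]\ge c\,\Psi .$$

*Proof.* It suffices to bound $\tau$. An algorithm that stops must pull each arm with $\theta_i=\epsilon-d$ with probability at least $1-\alpha-\beta$. Indeed, the probability of accepting an arm without pulling it does not depend on that arm's mean. So $\sup\mathbb E[\tau]\ge0.8m$, and we may assume that $\Psi$ exceeds any fixed universal constant.

Rescale so that $R=K$; then $d\ge2$. Put $u=\lceil2d\rceil$ and $n=\eta'\Psi\ge100$. We use a small constant $\eta$, and we choose the constant $\eta'$ sufficiently small after $\eta$ and $N_0$. Since $\Psi\le2K^2/d^2$, the integer $K$ is large and
$$nu^2/K^2\le C\eta'. \tag{17}$$

For an integer $J\ge2$, let $g_J(x)=(2/J)\sin^2(\pi x/J)$ on $\{0,\dots,J\}$. This is a probability distribution. Bounding the increments of the sine and using (2) gives
$$H^2\big(g_J,(g_J)_v\big)\le20v^2/J^2,\qquad v\in\mathbb Z. \tag{18}$$
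We also use the fact that the total variation distance between two Poisson processes is at most the distance $H$ between their intensity measures.

**Case $K\le m$.** Take $\rho=F=g_J$ with $J=\lfloor d\sqrt\Psi/2\rfloor\le K$. For $|v|\ge d$, a shift by $\lceil J/d\rceil v$ makes $F^K$ singular to itself. Since $\lceil J/d\rceil\le\sqrt\Psi\le\sqrt N$, (2) gives (3). By (18), $nH^2(F,F_u)\le C\eta'$. Lemma 7 now applies.

**Case $K>m$.** Put
$$J=\lfloor K/4\rfloor,\qquad g=g_J,\qquad \ell=\big\lfloor\min(\kappa^{1/3},\sqrt n)\big\rfloor\ge1,\qquad q=N_0/N\le1 .$$
By (17), $u\ell\le J/4$. Let $\rho$ be the sum of the following parts, with all Poisson counts independent.

- The *background* is $g$ shifted by $2J$, with mass $1$.
- At each integer $z$, place a Poisson number of *spikes*, with mean $Kg(z)$. A spike is an atom of mass $q/K$.
- At each integer $z$, center a Poisson number of *masks*, with mean $\eta m\ell^2g(z)$. A mask has mass $1/(mn)$, distributed as $z+u(Y-\ell)$ with $Y\sim g_{2\ell}$.

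The support lies in $[-J/4,3J]$, which has length at most $K$. The spikes will make a shift easy to see when $F$ is known. The masks will hide the coincidences between the two samples that the spikes produce, while being too smooth to reveal the shift themselves.

*Step 1: membership in the class.* Let $F=\rho/|\rho|$. We have $\mathbb E|\rho|\le3$, so $|\rho|\le100$ with probability at least $0.97$. The expected number of integers covered by masks is at most $2\eta m\ell^3\le2\eta K$. For small $\eta$, at most $J/4$ integers are covered with probability at least $0.97$. Condition on such a configuration of masks.

Fix an integer $v$ with $1\le|v|\le J/2$. At least $J/4-1$ integers $x\in[J/4,3J/4]$ have $x+v$ outside both the masks and the background. Among the pairs $\{x,x+v\}$ we can choose at least $J/10$ disjoint ones.

We have $Kg(x)\ge4$ for these $x$, and $Kg\le10$ everywhere. So each pair independently has, with probability at least $c$, a spike at $x$ and none at $x+v$. By Chernoff's bound and a union bound, with probability at least $0.97$ every such $v$ has at least $cK$ pairs of this kind. When $|\rho|\le100$, each contributes at least $q/(100K)$ to $H^2(F,F_v)$. Hence $H^2(F,F_v)\ge cq$.

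For $|v|>J/2$, (2) with $k=10$ gives $H^2(F,F_v)\ge1/50$. Taking $N_0$ large, we get $H^2(F,F_v)\ge1/N$ for all nonzero integers $v$. Finally, since $F$ lives on the integers,
$$H^2(F^K,F^K_{v+s})=(1-s)H^2(F,F_v)+sH^2(F,F_{v+1}),\qquad0\le s\le1 .$$
As $d\ge2$, it follows that $F\in\mathcal F(K,N)$ with probability at least $0.9$.

*Step 2: revealing the clusters.* Call the sample points generated by one spike or one mask a *cluster*. Record it as two tuples, one for each sample. Treat each background point as a cluster of its own. We reveal the clusters, but not which part of $\rho$ produced them. This can only increase the total variation distance.

By the marking theorem, the clusters form a Poisson process on a countable space. Its intensity is
$$\nu=\nu_{\rm mask}+\nu_{\rm mix}+\nu_{\rm rest}.$$
Here $\nu_{\rm mix}$ comes from spikes with points in both samples, and $\nu_{\rm rest}$ from the other spikes and the background. A prime denotes the effect of shifting the second sample by $u$. The function $H^2$ is subadditive over sums of measures and invariant under this shift. With the triangle inequality, this gives
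$$H(\nu,\nu')\le H(\nu_{\rm rest},\nu_{\rm rest}')+H(\nu_{\rm mask},\nu_{\rm mask}')+2H(\nu_{\rm mask}+\nu_{\rm mix},\nu_{\rm mask}). \tag{19}$$

The clusters of $\nu_{\rm rest}$ that move have total intensity at most $n+qn$. They move rigidly, and their positions follow $g$ or a translate of it. By (17) and (18),
$$H^2(\nu_{\rm rest},\nu_{\rm rest}')\le2nH^2(g,g_u)\le C\eta'. \tag{20}$$

A mask contributes $\mathrm{Poisson}(1)$ points to the first sample and $\mathrm{Poisson}(1/m)$ points to the second. Given its center and these counts, the points are independent. Subadditivity over products and (18) give
$$H^2(\nu_{\rm mask},\nu_{\rm mask}')\le\eta m\ell^2\cdot\frac1m\cdot\frac{20}{(2\ell)^2}=5\eta. \tag{21}$$

*Step 3: the masks hide the spikes.* Put $t=qn/\kappa$. A spike contributes $\mathrm{Poisson}(t)$ and $\mathrm{Poisson}(t/m)$ points to the two samples. Consider the cluster with $j\ge1$ and $k\ge1$ points, all located at $z$.

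A mask whose center is $z+uy$, with $y$ an integer and $|y|\le\ell/2$, puts each of its points at $z$ with probability at least $1/(2\ell)$. At least $\ell/2$ of these centers have $g(z+uy)\ge g(z)/2$. To see this, move from $z$ in the direction of $J/2$ and recall that $u\ell/2\le J/8$. At this cluster, therefore,
$$\nu_{\rm mix}\le Kg(z)\frac{t^{j+k}m^{-k}}{j!\,k!},\qquad \nu_{\rm mask}\ge\frac{\eta m\ell^3g(z)}{4e^2}\cdot\frac{(2\ell)^{-(j+k)}m^{-k}}{j!\,k!}.$$
Using $(\sqrt{a+b}-\sqrt a)^2\le b^2/a$ and summing over $z,j,k$, we get
$$H^2(\nu_{\rm mask}+\nu_{\rm mix},\nu_{\rm mask})\le\frac{4e^2K^2}{\eta m\ell^3}\big(e^{2\ell t^2}-1\big)\big(e^{2\ell t^2/m}-1\big). \tag{22}$$

Let $\zeta=(qn)^4/(\kappa^2\ell)$. The two bounds $n\le\eta'N\kappa^{7/12}$ and $n\le\eta'(N^2\kappa)^{4/7}$ imply
$$(n/N)^4\le\eta'^3\kappa^2\min(\kappa^{1/3},\sqrt n).$$
Hence $\zeta\le2N_0^4\eta'^3\le1$, and $\ell t^2=\sqrt\zeta\,\ell^{3/2}/\kappa\le1$. The right side of (22) is then at most
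$$\frac{C\kappa^2t^4}{\eta\ell}=\frac{C\zeta}{\eta}.$$

Choose $\eta$ and then $\eta'$ small. Equations (19)–(22) give $H(\nu,\nu')\le1/3$, and Lemma 7 yields $\sup\mathbb E[\tau]\ge\eta'm\Psi/40$. □

Theorem 2, Corollary 6 and Theorem 8 together prove (4).

## 4 Known Noise Law

The bounds above are worst-case over a class of laws. We now fix one law and compare Algorithm 1 with an agent who is told both $F$ and $\mu_0$. Define
$$N_F=1\big/\inf_{|u|\ge d}H^2(F,F_u).$$
This quantity involves no smoothing, and it is finite by (2).

**Corollary 9.** *Fix $F$ as in Assumption 1, $d\le\epsilon$ and $\alpha,\beta\le1/10$, and suppose $N_F\ge8$. There is an $m_0$, depending on these quantities and $R$, such that for all $m\ge m_0$:*

1. *Algorithm 1 has $\mathbb E[S]\le CN_F\log m$ on every instance with noise $F$ and gap $d$.*
2. *Every algorithm satisfying (1), even one that knows $F$ and $\mu_0$, has $\mathbb E[S]\ge cN_F\log m$ on some such instance.*

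*Proof.* We first claim that $F\in\mathcal F(K,2N_F)$ for some $K$. Otherwise, for every large $K$ there is $|u_K|\ge d$ with $H^2(F^K,F^K_{u_K})<1/(2N_F)$. These shifts are bounded by $2R$, so a subsequence converges to some $u$ with $|u|\ge d$. The Hellinger distance is jointly lower semicontinuous under weak convergence. Hence $H^2(F,F_u)\le1/(2N_F)$, a contradiction.

For this $K$ and $m\ge\max(K,4N_F/\delta)$, we have $\kappa=1$ and $\Psi\le2N_F$. Corollary 6 gives the first statement.

For the second, use (2) to choose $u\ge2d$ with $H^2(F,F_u)\le8/N_F\le1$. Draw the $\theta_i$ independently and uniformly from $\{\epsilon-d,\epsilon-d+u\}$. After $n$ rounds, the Bayes error for one arm is at least
$$\tfrac14\big(1-\tfrac12H^2(F,F_u)\big)^{2n}\ge\tfrac14e^{-16n/N_F}.$$
The posterior factorizes over the arms. So any rule is correct on all arms with probability at most $\exp(-\tfrac m4e^{-16n/N_F})$.

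If $\mathbb E[S]\le T$ on all these instances, then the algorithm has stopped with all decisions correct by round $n=\lfloor10T\rfloor$ with probability at least $0.7$. This forces $10T\ge(N_F/16)\log(m/2)$. □

## References

[1] *Bandit Algorithm for Multiple Hypothesis Testing.* Manuscript.

[2] Y. Song and G. Fellouris. Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. arXiv:1603.02791.

[3] K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.

[4] C. Stein. Efficient nonparametric testing and estimation. *Third Berkeley Symposium*, 1956. C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 1975.

[5] S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

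[6] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730. Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

[7] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[8] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory*, 2024.

[9] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *J. ACM*, 2013. P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

[10] E. Romanov, T. Bendory and O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM J. Math. Data Sci.*, 2021.
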